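# Sensitivity Analysis for Matched Observational Studies with Mismeasured Continuous Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous exposures are seldom recorded without error. In a matched observational study, nondifferential error in the dose leaves a randomization test of no effect valid, and one might expect the same of a sensitivity analysis. We ask whether this holds for the tests of Zhang, Small and Heng (2024) under Rosenbaum's dose model. It does not: for every sensitivity parameter $\Gamma>1$, arbitrarily small normal errors can drive the type I error rate to one. We then find the sharp corrections. First, under normal errors of unknown variance, it suffices to run the analysis at $\Gamma^4$, whatever the true doses, the matched set sizes and the monotone dose score. This guarantee holds in finite samples for the worst-case $p$-value in pairs and for a likelihood ratio test in general sets, and asymptotically for the worst-case $p$-value in general sets. Second, the exponent 4 cannot be lowered for any set size. For errors with density proportional to $\exp(-|x/\tau|^\kappa)$, $\kappa\ge2$, the sharp exponent is $2\kappa$. Third, for errors of arbitrary shape, we find the sharp correction in terms of the range of the true doses, and we characterize the paired statistics that need no correction. As an application, we show that normal measurement error can multiply the slope of a simple logistic regression by nearly four, but not by four.

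## 1 Introduction

### 1.1 Motivating example

Zhang et al. (2024) studied whether childhood lead exposure causes juvenile delinquency. For matched sets of any size, they derived the exact worst-case $p$-value under the dose model of Rosenbaum (1989). They applied it to the number of offenders whose blood lead level exceeded 3.5 µg/dL.

As they acknowledge, one blood test is only a proxy for a child's exposure. A confounder such as housing quality acts on the true exposure, so a judgment about its strength is a judgment about the true dose. The $p$-value, however, is computed from the recorded dose. This raises a question:

*If the true doses obey the sensitivity model with parameter $\Gamma$, at what parameter must the recorded doses be analyzed?*

Three familiar cases suggest that $\Gamma$ itself is enough. When $\Gamma=1$, exchangeable errors preserve the uniform permutation distribution. For a binary exposure, nondifferential misclassification moves an odds ratio toward one (Bross, 1954). For normal doses with normal errors, the recorded doses obey the same model with a smaller parameter. We show that these cases are misleading.

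### 1.2 Previous literature and our contributions

Sensitivity analysis with doses was developed for pairs by Rosenbaum (1989) and Gastwirth et al. (1998), and for general matched sets with binary outcomes by Zhang et al. (2024). Later work treats other outcomes and weak nulls (Zhang and Heng, 2024), efficiency in pairs (Heng et al., 2024), and contingency tables (Chiu and Kang, 2025). These papers take the dose in the model to be the dose observed. Heng and Shaw (2022) study errors in the outcome.

It is known that nondifferential exposure error need not attenuate an association. Dosemeci et al. (1990) give examples with several exposure levels. Closest to our work, Stefanski and Carroll (1985) expand the bias of logistic regression for small errors and note that the slope can be overestimated. Corrections for matched studies, such as that of McShane et al. (2001), require information on the error variance. We know of no earlier bound on this overestimation that is uniform in the error variance, and no study of its effect on Rosenbaum's analysis.

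Table 1 summarizes our answers. None of them uses the size of the errors or requires validation data.

**Table 1.** Sharp corrections when the true doses obey the model with $\Gamma=e^\gamma$. The last three rows concern the sign of the null expectation and give studentized tests.

| Errors and true doses | Statistic | Parameter to use |
|---|---|---|
| Normal errors, any doses | Monotone score | $\Gamma^4$ |
| Exponential power errors, $\kappa\ge2$, any doses | Monotone score | $\Gamma^{2\kappa}$ |
| Exchangeable errors, dose range at most $D$ | All monotone scores | $\{(3\Gamma^D-1)/(3-\Gamma^D)\}^{1/(2D)}$; none works if $\Gamma^D\ge3$ |
| Exchangeable errors, dose range at most $D$ | Permutational $t$ | $\Gamma$ suffices if and only if $\Gamma^D\le11.016\ldots$ |
| Exchangeable errors, any doses | Paired sign score, weight $a(x)$ at dose gap $x$ | $\Gamma$ suffices if and only if $a(x)/\cosh(\gamma x/2)$ is nondecreasing |

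## 2 Review and Preliminary Results

### 2.1 Notations and the sensitivity model with mismeasured doses

There are $I$ independent matched sets. Unit $j$ of set $i$ has true dose $Z_{ij}$ and outcome $R_{ij}$, which is binary except in Theorem 2. Units with $R_{ij}=1$ are called cases. Set $i$ has $n_i$ units and $m_i$ cases, and we discard it unless $0<m_i<n_i$. Under Fisher's sharp null $H_0$, the outcomes are fixed.

In Rosenbaum's model, $Z_{ij}$ has density proportional to $\eta_i(z)e^{\gamma zu_{ij}}$, where $u_{ij}\in[0,1]$ is unobserved and $\Gamma=e^\gamma>1$. Given the unordered true doses $z_{i1},\dots,z_{in_i}$, unit $j$ receives $z_{i\pi(j)}$, where

$$\mathrm{pr}(\pi)\propto\exp\Big(\gamma\sum_jz_{i\pi(j)}u_{ij}\Big).\tag{1}$$

Unless stated otherwise, probabilities are computed under $H_0$ and (1), with arbitrary fixed $u_{ij}$ and $z_{ik}$. The investigator observes only $W_{ij}=Z_{ij}+\epsilon_{ij}$ and the outcomes.

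**Assumption 1.** The error vectors $(\epsilon_{i1},\dots,\epsilon_{in_i})$ are independent of each other and of the dose assignments. Each is exchangeable, and its law may depend on $i$.

This assumption is in force throughout. It permits a batch effect shared by a matched set.

When working with one set we drop $i$. Let $S=\{\pi(j):R_j=1\}$ index the true doses received by cases, and let $w_k$ be the recorded dose of the unit that received $z_k$. By Assumption 1, $w$ is distributed as $z+\epsilon$ and is independent of $S$. For $x\in\mathbb R^n$, write

$$x(S)=\sum_{k\in S}x_k,\qquad N(x)=\sum_{|S|=m}e^{x(S)}.$$

**Lemma 1** (Zhang et al., 2024, Theorem 1 and Corollary 1). *Suppose that $h(A\cup\{k\})\ge h(A\cup\{l\})$ whenever $|A|=m-1$, $k,l\notin A$ and $z_k\ge z_l$. Then*

$$E\,h(S)\le\sum_{|S|=m}h(S)\,e^{\gamma z(S)}/N(\gamma z),$$

*with equality when $u=R$.*

These single replacements generate their lattice order. They state the result for distinct doses, and the case of ties follows by perturbing $z$.

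### 2.2 The worst-case $p$-value computed from recorded doses

We consider $T=\sum_iT_i$, where $T_i=\sum_jg_i(W_{ij})R_{ij}$ and each $g_i$ is a fixed nondecreasing score. The permutational $t$-test has $g_i(w)=w$, and the threshold test has $g_i(w)=1\{w>c\}$.

An analysis run at the parameter $e^\beta$ compares $T$ with $T^*=\sum_iT_i^*$. Here $T_i^*=\sum_{j\in S_i^*}g_i(W_{ij})$, and given $W$ the $S_i^*$ are independent subsets of size $m_i$ with probabilities proportional to $\exp(\beta\sum_{j\in S_i^*}W_{ij})$. Let $\mu_i$ and $v_i$ be the mean and variance of $T_i^*$ given $W$. The reported $p$-value and its normal approximation are

$$P_\beta=\mathrm{pr}(T^*\ge T\mid W),\qquad \widetilde P_\beta=1-\Phi\left\{\frac{\sum_i(T_i-\mu_i)}{(\sum_iv_i)^{1/2}}\right\}.$$

Without measurement error, $P_\gamma$ is the worst-case $p$-value of Zhang et al. (2024). When the scores are integrable, we call

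$$\delta_i(\beta)=E(T_i-\mu_i)$$

the *drift* of set $i$.

**Lemma 2.** *If the sets are identically distributed, the scores are square integrable and the drift is positive, then $P_\beta$ and $\widetilde P_\beta$ tend to zero in probability.*

*Proof.* By the law of large numbers, the argument of $\Phi$ tends to infinity. Chebyshev's inequality, applied given $W$, then gives $P_\beta\to0$. ∎

**Example 1.** Take pairs with true doses $c\pm d/2$, where $d>0$. Let $u=R$, let the errors be independent centered normal variables with variance $\tau^2$, and use the threshold test at $c$. As $\tau\to0$, an error crosses the threshold with probability $o(\tau^2)$. Hence

$$\delta_i(\gamma)=\mathrm{expit}(\gamma d)-E\,\mathrm{expit}\{\gamma(d+\epsilon_1-\epsilon_2)\}+o(\tau^2)=-\gamma^2\tau^2\,\mathrm{expit}''(\gamma d)+o(\tau^2).$$

This is positive for all small $\tau>0$. The analysis at the correct $\Gamma$ therefore rejects a true null with probability tending to one.

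## 3 Sensitivity Analysis with Mismeasured Doses: the Log-Concave Error Case

### 3.1 Finite-sample validity in general matched sets via an exchange identity

The correction depends on the errors only through a scale-free growth exponent, of the kind used for Orlicz functions.

**Definition 1.** An error vector has *index at most* $\kappa\ge1$ if it has a density $e^{-V}$, where $V$ is finite, convex and symmetric in its arguments, and if for every $c,x_3,\dots,x_n$ the function

$$U(t)=V(c+t/2,\,c-t/2,\,x_3,\dots,x_n)-V(c,c,x_3,\dots,x_n)$$

has $U(t)/t^\kappa$ nonincreasing on $(0,\infty)$.

Every nondegenerate exchangeable normal vector has index at most 2, since $U$ is quadratic. Independent *exponential power* errors, with density proportional to $\exp(-|x/\tau|^\kappa)$ for $\kappa\ge2$, have index at most $\kappa$ (Appendix A.4). Independent errors with a common density $\varphi$ satisfying $0<a\le-(\log\varphi)''\le b$ have index at most $2b/a$, since then $tU'(t)\le bt^2/2$ and $U(t)\ge at^2/4$.

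**Theorem 1.** *Suppose that every error vector has index at most $\kappa$, and let $\beta\ge2\kappa\gamma$. For every $\lambda\ge0$, the likelihood ratio*

$$L_i(\lambda)=e^{\lambda T_i}\big/E(e^{\lambda T_i^*}\mid W)$$

*satisfies $E\,L_i(\lambda)\le1$. Consequently $\delta_i(\beta)\le0$ whenever the scores are integrable. Moreover, for every probability measure $\nu$ on $[0,\infty)$, every $I$ and every $\alpha\in(0,1)$,*

$$\mathrm{pr}\left\{\int\prod_{i=1}^IL_i(\lambda)\,\nu(d\lambda)\ge1/\alpha\right\}\le\alpha.\tag{2}$$

For normal errors, the condition reads $e^\beta\ge\Gamma^4$. The error variances may be unknown and may differ between sets. All remaining proofs are in Appendix A.

The test (2) uses the method of mixtures (Robbins, 1970). Suppose that $\nu$ has atoms accumulating at zero. The test is then consistent against every alternative with independent, identically distributed sets and positive drift, because $E\log L_i(\lambda)>0$ for small $\lambda$. So the finite-sample guarantee costs no design sensitivity relative to $P_\beta$.

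### 3.2 Validity of the worst-case $p$-value

In pairs, the usual $p$-value is itself valid in finite samples, and the outcomes may be arbitrary. Label the units so that $R_{i1}\ge R_{i2}$, and put $X_i=W_{i1}-W_{i2}$ and $C_i=(W_{i1}+W_{i2})/2$. Consider

$$T=\sum_ia_i(|X_i|,C_i)\,1\{X_i>0\},\qquad T^*=\sum_ia_i(|X_i|,C_i)\,B_i,$$

where, given $W$, the $B_i$ are independent Bernoulli variables with means $\mathrm{expit}(\beta|X_i|)$. The weights $a_i\ge0$ may depend on the outcomes and must be nondecreasing in their first argument.

This class contains McNemar's test, Wilcoxon's signed rank test and their versions weighted by the dose gap. It also gives the $p$-values of Section 2.2 in pairs, and it allows pairs with a small recorded gap to be discarded.

**Theorem 2.** *In matched pairs whose errors have index at most $\kappa$, if $\beta\ge2\kappa\gamma$, then $\mathrm{pr}(P_\beta\le\alpha)\le\alpha$ for every $I$ and $\alpha$.*

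The recorded doses need not obey Rosenbaum's model at $\Gamma^{2\kappa}$. With independent normal errors and true gap $d$, the log odds that $X_i>0$ given $|X_i|=x$ can have slope $(d/\tau^2)\tanh(\gamma d/2)$ at $x=0$. This is unbounded for fixed $\gamma$. The proofs work by offsetting the excess at a recorded gap $x$ against a deficit at the gap $x+d$.

For larger sets we obtain the same conclusion asymptotically.

**Theorem 3.** *Under the conditions of Theorem 1, put $O_i=\sum_j|g_i(W_{ij})|$. Suppose that $\sup_iE\,O_i^3<\infty$ and $\liminf I^{-1}\sum_iE\,v_i>0$. Then for $0<\alpha<1/2$,*

$$\limsup_{I\to\infty}\mathrm{pr}(P_\beta\le\alpha)\le\alpha,\qquad\limsup_{I\to\infty}\mathrm{pr}(\widetilde P_\beta\le\alpha)\le\alpha.$$

Existing software can therefore be used unchanged. Under normal errors, a reported sensitivity value $\widehat\Gamma$ certifies insensitivity to $\widehat\Gamma^{1/4}$ for the true dose.

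## 4 Sharpness of the Exponent

**Theorem 4.** *Fix $\gamma>0$, $\kappa\ge2$, $0\le\beta<2\kappa\gamma$, integers $0<m<n$, and a nonconstant nondecreasing score $g$ of at most polynomial growth. There are distinct true doses and a scale $\tau$ such that $\delta(\beta)>0$ when $u=R$ and the errors are independent with density proportional to $\exp(-|x/\tau|^\kappa)$. With independent copies of this set, the type I error rates of $P_\beta$ and $\widetilde P_\beta$ tend to one.*

Thus no choice of set size or of such a score lowers the exponent. Letting $\kappa$ grow also shows that no finite exponent covers all log-concave errors.

The number 4 can be seen in a pair with a large true gap $d$ and normal errors. The recorded doses nearly tie with probability about $e^{-d^2/(4\tau^2)}$. In those pairs, the true dose acts as a confounder of strength $d/\tau^2$. Pairs in which the case has the lower true dose work against rejection, and they occur with probability about $e^{-\gamma d}$. The near ties are the more common kind when $d/\tau^2<4\gamma$.

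## 5 Sensitivity Analysis Beyond Log-Concave Errors

We now impose only Assumption 1 and integrability, and we determine when the drift is nonpositive. By Lemma 2, this is necessary for validity. It is also sufficient after studentization, a device used in sensitivity analysis by Fogarty (2020) and Zhang and Heng (2024).

Specifically, suppose that the $Y_i$ are independent, $E\,Y_i\le0$, $\sup_iE|Y_i|^3<\infty$ and $\liminf I^{-1}\sum_iE\,Y_i^2>0$. For $\alpha<1/2$, rejecting when

$$\sum_iY_i\ge\Phi^{-1}(1-\alpha)\Big(\sum_iY_i^2\Big)^{1/2}\tag{3}$$

has asymptotic level at most $\alpha$ (Appendix A.3).

### 5.1 Sharp corrections for a bounded range of true doses

The examples in Theorem 4 have widely separated true doses. A bound on their range gives a much smaller correction for moderate bias.

**Theorem 5.** *Fix $D>0$. Consider all matched sets whose true doses have range at most $D$, all $u$, and all exchangeable errors for which the scores are integrable.*

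*(a) For $\beta\ge0$, the drift $\delta(\beta)$ is nonpositive in all these situations, for every nondecreasing score, if and only if*

$$\tanh(\beta D)\ge2\tanh(\gamma D/2).\tag{4}$$

*Equivalently, $\Gamma^D<3$ and $e^{2\beta D}\ge(3\Gamma^D-1)/(3-\Gamma^D)$.*

*(b) For $g(w)=w$, the uncorrected drift $\delta(\gamma)$ is nonpositive in all these situations if and only if $(\gamma D/2)\tanh(\gamma D/2)\le1$, that is, $\Gamma^D\le11.016\ldots$*

Here $\Gamma^D$ bounds the odds with which one unit rather than another receives the higher of two true doses. In part (a), $\Gamma^D=1.5$ requires $e^{\beta D}\approx1.53$, and $\Gamma^D=2$ requires $e^{\beta D}=\sqrt5$. Part (b) and Example 1 separate the two standard statistics. The $t$ statistic needs no correction over a wide range of biases, while the threshold statistic needs one at every $\Gamma>1$.

### 5.2 Statistics that need no correction

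For an odd function $s$, define

$$Y_i=\sum_{j:R_{ij}=1}\ \sum_{k:R_{ik}=0}s(W_{ij}-W_{ik})\,e^{-\gamma(W_{ij}-W_{ik})/2}.\tag{5}$$

**Theorem 6.** *If $s$ is nondecreasing, then $E\,Y_i\le0$ for all set sizes, true doses, confounders and exchangeable errors for which the summands are integrable. Conversely, if $E\,Y_i\le0$ in all pairs with bounded, independent and identically distributed errors, then $s$ is nondecreasing.*

Taking $s=\mathrm{sgn}$ in (3) gives a test at the uncorrected $\Gamma$, provided the moment conditions for (3) hold.

In pairs, the centered sign score $a(|X|)[1\{X>0\}-\mathrm{expit}(\gamma|X|)]$, with $a\ge0$ and $a(0)=0$, has the form (5) with $s(x)=\mathrm{sgn}(x)\,a(|x|)/\{2\cosh(\gamma x/2)\}$. Its drift is therefore always nonpositive exactly when $a(x)/\cosh(\gamma x/2)$ is nondecreasing. No nonzero weight of polynomial growth has this property.

## 6 Application: logistic regression with a mismeasured covariate

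The same argument bounds the overestimation noted by Stefanski and Carroll (1985), for errors of any size.

**Corollary 1.** *Let $\mathrm{pr}(R=1\mid Z)=\mathrm{expit}(a+\gamma Z)$, where $\gamma>0$ and $E|Z|<\infty$. Let $W=Z+\epsilon$, where $\epsilon$ is an exponential power error of shape $\kappa\ge2$, independent of $(Z,R)$. Let $(a^*,\beta^*)$ solve the population likelihood equations for the logistic regression of $R$ on $W$. Then $\beta^*<2\kappa\gamma$. The supremum of $\beta^*/\gamma$ over laws of $Z$ and error scales equals $2\kappa$.*

Theorem 4 fixes the true doses, as model (1) does. The exponent also cannot be lowered, uniformly in the set size, by averaging over them.

**Corollary 2.** *Let $\kappa\ge2$ and $0\le\beta<2\kappa\gamma$. For some set size, baseline $\eta$ and exponential power errors of shape $\kappa$, the $t$ statistic has positive drift at $\beta$ when the true doses are drawn independently from Rosenbaum's model with $u=R$.*

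## 7 Discussion

Measurement error that is harmless at $\Gamma=1$ can invalidate a sensitivity analysis at every $\Gamma>1$. An investigator can restore validity by raising $\Gamma$ to a power determined by the shape of the errors, by bounding the range of the true doses, or by using the statistic (5).

Three limitations remain. For sets larger than pairs, we prove finite-sample validity for the test (2), but only asymptotic validity for $P_\beta$. Independent heavy-tailed errors fall outside Definition 1, and Section 5 covers them only under its moment conditions. Finally, Assumption 1 treats the matched sets as formed without reference to the errors. Matching that rewards large recorded dose gaps, as in the lead study, needs a separate analysis.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

We need two lemmas. The first produces the constant $2\kappa$.

**Lemma 3.** *Let $U$ be even and convex, with $U(0)=0$ and $U(t)/t^\kappa$ nonincreasing on $(0,\infty)$, where $\kappa\ge1$. Let $\rho=e^{-U}$ be integrable, and let $d\ge0$ and $\beta\ge2\kappa\gamma>0$. For $x>0$ define*

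$$f(x)=\rho(x-d)(1-e^{\gamma d-\beta x})+\rho(x+d)(e^{\gamma d}-e^{-\beta x}).\tag{6}$$

*Then $\int_0^\infty\chi f\ge0$ for every nonnegative nondecreasing $\chi$. The inequality is strict unless $\chi=0$.*

*Proof.* Suppose that $f(x)<0$. The second term of (6) is nonnegative, so $a=\gamma d-\beta x$ is positive. In particular $x<d/(2\kappa)$. We can also write

$$f(x)=\{\rho(x-d)-e^{-\beta x}\rho(x+d)\}+e^{\gamma d}\{\rho(x+d)-e^{-\beta x}\rho(x-d)\}.\tag{7}$$

The first bracket is nonnegative, so the second is negative. This means that $U(d+x)-U(d-x)>\beta x$.

Put $b=U(d+x)/(d+x)$. By the index condition and Bernoulli's inequality,

$$U(d-x)\ge U(d+x)\Big(1-\frac{2x}{d+x}\Big)^\kappa\ge U(d+x)-2\kappa bx.$$

Hence $b>\beta/(2\kappa)\ge\gamma$. Convexity gives $U(x)\le bx$, so

$$U(d-x)-U(x)\ge b(d-2\kappa x)\ge\gamma(d-2\kappa x)\ge a.$$

Since $\beta\ge2\gamma$, we also have $\gamma d-\beta(x+d)\le-a$. Using (6) at $x$ and at $x+d$,

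$$-f(x)\le\rho(d-x)(e^a-1)\le\rho(x)(1-e^{-a})\le f(x+d).$$

The set $B=\{f<0\}$ lies in $(0,d/2)$. So $B$, $B+d$ and $(2d,\infty)$ are disjoint, and

$$\int_0^\infty\chi f\ge\int_B\{\chi(x)f(x)+\chi(x+d)f(x+d)\}\,dx+\int_{2d}^\infty\chi f.$$

The first integrand is nonnegative, and $f>0$ on $(2d,\infty)$. ∎

The second lemma reduces a matched set to exchanges of two doses.

**Lemma 4.** *For $a,b,y\in\mathbb R^n$,*

$$N(a+y)N(b)-N(a)N(b+y)=\sum_{k<l}C_{kl}\,(e^{y_k}-e^{y_l})(e^{a_k+b_l}-e^{a_l+b_k}),\tag{8}$$

*where $C_{kl}>0$ does not depend on coordinates $k$ and $l$ of $a$, $b$ or $y$.*

*Proof.* The left side equals $\sum_{S,S'}e^{a(S)+b(S')}\{e^{y(S)}-e^{y(S')}\}$. Fix $S\ne S'$ and let $r=|S\setminus S'|$. Order $S\setminus S'$ and $S'\setminus S$ independently and uniformly at random. Turn $S$ into $S'$ by replacing one element at a time in these orders. Telescoping and averaging gives

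$$e^{y(S)}-e^{y(S')}=\sum_{k\in S\setminus S'}\ \sum_{l\in S'\setminus S}c(S\setminus\{k\},S'\setminus\{l\})\,(e^{y_k}-e^{y_l}).$$

Here $c(A,B)=r^{-2}\sum_{t=0}^{r-1}c_t(A,B)$ with $r=|A\setminus B|+1$. The quantity $c_t(A,B)$ is the average of $e^{y(M)}$ over the sets $M$ obtained from $A$ by replacing $t$ elements of $A\setminus B$ with $t$ elements of $B\setminus A$.

The terms $(S,S',k,l)$ correspond bijectively to two $(m-1)$-sets $A,B$ together with an ordered pair $k\ne l$ outside $A\cup B$. Combining $(k,l)$ with $(l,k)$ gives (8), with

$$C_{kl}=\sum_{A,B}c(A,B)\,e^{a(A)+b(B)},$$

where the sum is over $(m-1)$-sets avoiding $k$ and $l$. ∎

Replacing $y$ by $\lambda y$ in (8) and differentiating at $\lambda=0$ gives a form used later:

$$\frac{\sum_Sy(S)e^{a(S)}}{N(a)}-\frac{\sum_Sy(S)e^{b(S)}}{N(b)}=\sum_{k<l}\frac{C^0_{kl}\,(y_k-y_l)(e^{a_k+b_l}-e^{a_l+b_k})}{N(a)N(b)},\tag{9}$$

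where $C^0_{kl}$ is the value of $C_{kl}$ at $y=0$.

*Proof of Theorem 1.* Put $y_k=\lambda g(w_k)$, so that

$$L=L(S,w)=e^{y(S)}N(\beta w)/N(\beta w+y).$$

The $m$ largest recorded doses maximize both $y(M)$ and $w(M)$. Hence $e^{y(M)+\beta w(M')}\le N(\beta w+y)$ for all $m$-sets $M$ and $M'$. This shows that $L$, and the terms $H_{kl}$ below, are bounded.

Fix $k\ne l$ with $d=z_k-z_l\ge0$. Let $\mathcal G$ be generated by $c=(w_k+w_l)/2$ and the other coordinates of $w$. Given $\mathcal G$, the difference $X=w_k-w_l$ has density proportional to $\rho(x-d)$, with $\rho$ as in Lemma 3.

*Step 1: reduction to $u=R$.* Given $\mathcal G$, the difference $L(A\cup\{k\},w)-L(A\cup\{l\},w)$ is an odd function of $X$ that is nonnegative for $X>0$. Since $\rho(x-d)\ge\rho(x+d)$ for $x>0$, its expectation is nonnegative. Lemma 1 therefore applies to the expectation of $L(S,w)$ over $w$, and gives

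$$E\,L\le E\,\frac{N(\gamma z+y)\,N(\beta w)}{N(\gamma z)\,N(\beta w+y)}.$$

By Lemma 4 with $a=\gamma z$ and $b=\beta w$, it suffices to show that $E(H_{kl}\mid\mathcal G)\le0$, where

$$H_{kl}=C_{kl}\,\frac{(e^{y_k}-e^{y_l})(e^{\gamma z_k+\beta w_l}-e^{\gamma z_l+\beta w_k})}{N(\beta w+y)}.$$

*Step 2: one exchange.* The factor $C_{kl}$ is $\mathcal G$-measurable. For $x>0$, put $\xi=e^{\lambda g(c+x/2)}$ and $\zeta=e^{\lambda g(c-x/2)}$. Sort the subsets by how many of $k,l$ they contain. At $X=\pm x$, this gives

$$N(\beta w+y)=N_0+N_1(\xi e^{\beta x/2}+\zeta e^{-\beta x/2})+N_2\,\xi\zeta,$$

with $\mathcal G$-measurable coefficients $N_0,N_2\ge0$ and $N_1>0$.

Up to a common positive $\mathcal G$-measurable factor, the numerator of $H_{kl}$ equals

$$-(\xi-\zeta)e^{\beta x/2}(1-e^{\gamma d-\beta x})\ \text{ at }X=x,\qquad-(\xi-\zeta)e^{\beta x/2}(e^{\gamma d}-e^{-\beta x})\ \text{ at }X=-x.$$

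So $E(H_{kl}\mid\mathcal G)$ is a negative multiple of $\int_0^\infty\chi f$, where

$$\chi(x)=\frac{1-\zeta/\xi}{N_1+N_1(\zeta/\xi)e^{-\beta x}+(N_0/\xi+N_2\zeta)e^{-\beta x/2}}.$$

As $x$ grows, $\xi$ does not decrease and $\zeta$ does not increase. Thus $\chi$ is nonnegative and nondecreasing, and Lemma 3 gives $E\,L\le1$.

*Step 3: consequences.* Independence and Markov's inequality give (2). Jensen's inequality gives $E\,T_i\le\lambda^{-1}E\log E(e^{\lambda T_i^*}\mid W)$. Letting $\lambda\downarrow0$, dominated convergence gives $\delta_i(\beta)\le0$. ∎

### A.2 Proof of Theorem 2

Condition on all the $C_i$. In a pair with true gap $d$, the density $h$ of $X_i$ is proportional to $q\rho(x-d)+(1-q)\rho(x+d)$, where $q\le\mathrm{expit}(\gamma d)$.

For $x>0$, the quantity $h(-x)-e^{-\beta x}h(x)$ is nonincreasing in $q$. At $q=\mathrm{expit}(\gamma d)$, it is a positive multiple of $f(x)$ by (7). Lemma 3 with $\chi=1_{(t,\infty)}$ yields

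$$\int_t^\infty h(-x)\,dx\ge\int_t^\infty e^{-\beta x}h(x)\,dx\qquad(t\ge0).$$

A quantile coupling therefore gives variables $X_i'$, independent across pairs, with the following properties:

- $X_i'=X_i$ when $X_i>0$, and $X_i\le X_i'\le0$ otherwise.
- $X_i'$ has density $e^{-\beta x}h(x)$ at $-x<0$, and its remaining nonpositive mass is at zero.

Given $|X_i'|>0$, the indicator $1\{X_i'>0\}$ is Bernoulli with mean $\mathrm{expit}(\beta|X_i'|)$. Given $X_i'=0$, it is zero. So, given all the $|X_i'|$, the statistic computed from $X'$ is stochastically no larger than its reference variable. Its $p$-value $P_\beta'$ is therefore valid.

Finally, $P_\beta$ is the conditional probability that

$$\sum_ia_i(|X_i|,C_i)\,(B_i-1\{X_i>0\})\ge0.$$

Replacing $X$ by $X'$ leaves the terms with $X_i>0$ unchanged. In every other term, neither the weight nor the mean of $B_i$ increases. Hence $P_\beta\ge P_\beta'$. ∎

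### A.3 Proof of Theorem 3

Let $Y_i=T_i-\mu_i$ and $K_i=\log E\{e^{\lambda(T_i^*-\mu_i)}\mid W\}$, so that $L_i=e^{\lambda Y_i-K_i}$. Given $W$, the possible values of $T_i^*$ include $T_i$ and have range at most $O_i$. Thus

$$|Y_i|\le O_i,\qquad0\le K_i\le\min(\lambda O_i,\lambda^2O_i^2),\qquad|K_i-\lambda^2v_i/2|\le\lambda^3O_i^3.$$

Combining $E\,L_i\le1$ with $e^x\ge1+x+x^2/2-|x|^3/6$ gives

$$\delta_i+\tfrac12\lambda\,E(Y_i^2-v_i)\le4\lambda^2E\,O_i^3.$$

Put $\Delta=\sum_i\delta_i$, $B^2=\sum_i\mathrm{var}(Y_i)$, $\sigma^2=\sum_iE\,v_i$ and $q=\Phi^{-1}(1-\alpha)>0$. Sum the last display with $\lambda=q/\sigma$, and use $(B^2-\sigma^2)/(2\sigma)\ge B-\sigma$. This gives $\Delta+q(B-\sigma)\le O(1)$. Since also $\Delta\le0$,

$$q\sigma-\Delta\ge q\max(B,\sigma)-O(1).$$

The weak law of large numbers gives $(\sum_iv_i)^{1/2}=\sigma+o_p(I^{1/2})$. So $\widetilde P_\beta\le\alpha$ implies

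$$\sum_i(Y_i-E\,Y_i)\ge q\max(B,\sigma)-o_p(I^{1/2}).\tag{10}$$

Pass to any subsequence on which $B^2/I$ converges. If the limit is positive, Lyapunov's theorem bounds the upper limit of the probability of (10) by $\alpha$. If the limit is zero, Chebyshev's inequality shows that this probability tends to zero. This proves the claim for $\widetilde P_\beta$.

By the Berry–Esseen theorem, $|P_\beta-\widetilde P_\beta|$ is at most a constant times $\sum_iO_i^3/(\sum_iv_i)^{3/2}=o_p(1)$. Applying the result at levels decreasing to $\alpha$ proves the claim for $P_\beta$.

For the test (3), take $\sigma^2=\sum_iE\,Y_i^2\ge B^2$. Rejection again implies (10), and the same argument applies. ∎

### A.4 Proof of Theorem 4

Let $\psi(x)=|x/\tau|^\kappa$. Since $\psi''$ is nondecreasing in $|x|$,

$$\psi'(c+t)+\psi'(c-t)\ge2\psi'(c)\qquad(c\ge0,\ t\in\mathbb R).\tag{11}$$

This first verifies the index stated in Section 3.1. The function $J(c,t)=\psi(c+t)+\psi(c-t)-2\psi(c)$ is even in $c$ and homogeneous of degree $\kappa$. By (11), $c\,\partial_cJ\ge0$, so Euler's identity gives $t\,\partial_tJ\le\kappa J$.

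Now fix $\theta\in(\beta,2\kappa\gamma)$. Let $z_k=d/2$ for $k\in S_0=\{1,\dots,m\}$, and $z_k=-d/2$ otherwise. Choose $\tau$ so that $2\psi'(d/2)=\theta$. Then $\psi(d/2)=\theta d/(4\kappa)$, and $\tau$ is a constant multiple of $d^{1-1/\kappa}$. By (11), the log likelihood ratio

$$\ell(x)=\psi(x+d/2)-\psi(x-d/2)$$

satisfies $\ell'\ge\theta$. Below, $c_1,c_2,\dots$ are positive constants that do not depend on $d$.

Put $a_k=\ell(w_k)$, $b_k=\beta w_k$ and $y_k=g(w_k)$. The density of $w$ is $e^{a(S_0)}$ times a symmetric function of $w$. Conditioning on the order statistics of $w$ gives

$$E\,y(S_0)=E\Big\{\sum_Sy(S)e^{a(S)}\big/N(a)\Big\}.$$

Thus $E(T_i-\mu_i\mid S=S_0)$ is the expectation of (9). Every term on the right of (9) is nonnegative, because $g(x)$ and $\ell(x)-\beta x$ are both nondecreasing.

Choose $M\ge1$ with $g(M)>g(-M)$, and let $d\ge2M+2$. Consider the event

$$w_m\in[M,M+1],\quad w_{m+1}\in[-M-1,-M],\quad w_k\ge d/2\ \ (k<m),\quad w_k\le-d/2\ \ (k>m+1).$$

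Its probability is at least $c_1\tau^{-2}e^{-\theta d/(2\kappa)}$. On this event, $S_0$ maximizes both $a(S)$ and $b(S)$. Keep only the term of (9) with $(k,l)=(m,m+1)$ and $A=B=\{1,\dots,m-1\}$. With $x=w_m-w_{m+1}\in[2M,2M+2]$, this term is at least

$$4^{-n}\{g(M)-g(-M)\}(e^{-\beta x}-e^{-\theta x})\ge c_2.$$

When $u=R$, we have $\mathrm{pr}(S\ne S_0)\le2^ne^{-\gamma d}$. Also $\sum_kE|g(w_k)|$ grows at most polynomially in $d$. So for large $d$,

$$\delta(\beta)\ge c_3\,\tau^{-2}e^{-\theta d/(2\kappa)}-d^{c_4}e^{-\gamma d},$$

which is eventually positive because $\theta<2\kappa\gamma$. The drift is continuous in $z$, so the true doses can be made distinct. Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 5

We have $E\,T_i=E\sum_{k\in S}\bar g(z_k)$, where $\bar g(z)=E\,g(z+\epsilon_1)$ is nondecreasing. Moreover $E\mu_i$ does not depend on $u$. By Lemma 1, we may take $u=R$. The drift is then the expectation of (9) with $a=\gamma z$, $b=\beta w$ and $y_k=g(w_k)$.

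Fix a term of (9), with $d=z_k-z_l\in[0,D]$. Condition on $\mathcal G$ from Appendix A.1 and on $t=|X-d|$. By exchangeability, $X=d\pm t$ with equal probabilities. Also $N(\beta w)=N_0+N_1\cosh(\beta X/2)$ for some $\mathcal G$-measurable $N_0\ge0$ and $N_1>0$. It therefore suffices to prove $F(d+t)+F(d-t)\le0$, where

$$F(x)=\frac{\{g(c+x/2)-g(c-x/2)\}\sinh\{(\gamma d-\beta x)/2\}}{N_0+N_1\cosh(\beta x/2)}.$$

*Part (a).* Assume (4). Since $\tanh$ is subadditive on $[0,\infty)$, we have $\beta\ge\gamma$. The ratio $\tanh(\beta d)/\tanh(\gamma d/2)$ has logarithmic derivative $2\beta/\sinh(2\beta d)-\gamma/\sinh(\gamma d)<0$. So (4) also holds with $d$ in place of $D$.

Write $F(x)=A(|x|)\phi(x)$, where

$$A(x)=\frac{\cosh(\gamma d/2)\{g(c+x/2)-g(c-x/2)\}}{N_1+N_0\,\mathrm{sech}(\beta x/2)},\qquad\phi(x)=\mathrm{sgn}(x)\{\tanh(\gamma d/2)-\tanh(\beta x/2)\}.$$

The function $A$ is nonnegative and nondecreasing on $[0,\infty)$, and $\phi(d+t)\le0$. If $t\ge d$, then $\phi(d-t)\le0$ as well, and we are done. If $t<d$, subadditivity gives

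$$\phi(d+t)+\phi(d-t)\le2\tanh(\gamma d/2)-\tanh(\beta d)\le0.$$

Hence $F(d+t)+F(d-t)\le A(d-t)\{\phi(d+t)+\phi(d-t)\}\le0$.

Conversely, take a pair with true doses $\pm D/2$, $u=R$ and $g(w)=1\{w>0\}$. Let the error vector be $\pm(t/2,-t/2)$ with equal probabilities. As $t\uparrow D$, the drift tends to $\{2\tanh(\gamma D/2)-\tanh(\beta D)\}/4$. This is positive if (4) fails.

*Part (b).* Let $\beta=\gamma$, $g(w)=w$ and $r=\gamma/2$. Over a common positive denominator, $F(d+t)+F(d-t)$ has numerator

$$-2\sinh(rt)\big[N_0t+N_1\cosh(rd)\cosh(rt)\{t-d\tanh(rd)\tanh(rt)\}\big].$$

Since $\tanh(rt)\le rt$, this is nonpositive whenever $rd\tanh(rd)\le1$.

Conversely, take a pair with true gap $D$, $u=R$, and independent normal errors of variance $\tau^2$. Let $H(x)=x\tanh(rx)$. Then

$$\delta(\gamma)=\tfrac12\{H(D)-E\,H(D+\epsilon_1-\epsilon_2)\}=-\tfrac12\tau^2H''(D)+o(\tau^2).$$

Here $H''(D)=2r\,\mathrm{sech}^2(rD)\{1-rD\tanh(rD)\}$, which is negative when $rD\tanh(rD)>1$. ∎

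### A.6 Proof of Theorem 6

Fix a case $j$ and a non-case $k$. Condition on the true doses of all other units and on $t=|\epsilon_j-\epsilon_k|$. Let $d\ge0$ be the gap between the two remaining true doses. The odds $\omega$ that $j$ receives the higher one are at most $e^{\gamma d}$.

Put $x=d+t$ and $y=d-t$, so that $x\ge|y|$. The conditional expectation of the $(j,k)$ summand of (5) is a positive multiple of

$$\omega\{s(x)e^{-\gamma x/2}+s(y)e^{-\gamma y/2}\}-\{s(x)e^{\gamma x/2}+s(y)e^{\gamma y/2}\}.$$

This is linear in $\omega$. At $\omega=0$ it is nonpositive, since $s(x)\ge|s(y)|$. At $\omega=e^{\gamma d}=e^{\gamma(x+y)/2}$ it equals

$$-\{s(x)-s(y)\}(e^{\gamma x/2}-e^{\gamma y/2}),\tag{12}$$

which is also nonpositive. This proves the first claim.

Conversely, let $x>y\ge0$. Take a pair with true gap $(x+y)/2$, $u=R$, and independent errors uniform on $\{0,(x-y)/2\}$. Equal errors contribute zero, so $E\,Y_i$ is a positive multiple of (12). Hence $s(x)\ge s(y)$. Since $s$ is odd, it is nondecreasing on $\mathbb R$. ∎

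### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* Put $p=\mathrm{expit}(a+\gamma Z)$ and $q=\mathrm{expit}(a^*+\beta^*W)$. The likelihood equations say that $p(1-q)$ and $q(1-p)$ have equal expectations, and that the same holds after multiplying both by $W$. For two independent copies, it follows that

$$E\big[(W_1-W_2)\{p_1(1-q_1)q_2(1-p_2)-p_2(1-q_2)q_1(1-p_1)\}\big]=0.\tag{13}$$

The expression in braces is a positive function of $(Z_1,Z_2)$ times

$$\frac{e^{\gamma Z_1+\beta^*W_2}-e^{\gamma Z_2+\beta^*W_1}}{(1+e^{a^*+\beta^*W_1})(1+e^{a^*+\beta^*W_2})}.$$

Condition on $Z_1$, $Z_2$ and $W_1+W_2$. As in Step 2 of Appendix A.1, the conditional expectation in (13) is a negative multiple of $\int_0^\infty\chi f$, with $d=|Z_1-Z_2|$, $\beta=\beta^*$ and

$$\chi(x)=\frac{xe^{\beta^*x/2}}{N_0+N_1\cosh(\beta^*x/2)},\qquad N_0,N_1>0.$$

If $\beta^*\ge2\kappa\gamma$, then $\chi$ is increasing. Lemma 3 then makes the left side of (13) strictly negative, a contradiction.

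For sharpness, shift $Z$ so that $a=0$. Fix $0\le\beta<\theta<2\kappa\gamma$, let $Z=\pm d/2$ with equal probabilities, and take $\tau$ and $\ell$ as in Appendix A.4. The population log likelihood is strictly concave and has a maximizer, because both outcomes have positive probability at every value of $W$. By symmetry, $a^*=0$. Writing $\varphi$ for the error density, the derivative in the slope at $(0,\beta)$ is

$$\int_0^\infty\frac{x\,\varphi(x-d/2)}{1+e^{\beta x}}\{1-e^{\beta x-\ell(x)}\}\,dx-\frac{d/2}{1+e^{\gamma d/2}}.$$

Since $\ell(x)\ge\theta x$ for $x\ge0$, the integrand is nonnegative. The interval $[1,2]$ contributes at least a constant times $\tau^{-1}e^{-\theta d/(4\kappa)}$, which exceeds the subtracted term for large $d$. Hence $\beta^*>\beta$. ∎

*Corollary 2.* Keep this example, with $\beta^*>\beta$. Given $R$, the dose $Z$ follows Rosenbaum's model with $u=R$ and the two-point baseline $\eta(\pm d/2)=e^{\mp\gamma d/4}$. Form a set from $m$ independent cases and $m$ independent non-cases, with recorded dose vector $W_i$. The function

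$$\Lambda_m(b)=(2m)^{-1}E\{bT_i-\log N(bW_i)\}$$

is concave, and its derivative is the drift at $b$ divided by $2m$.

A sum of independent Bernoulli variables with integer mean has its mode at that mean (Darroch, 1964). It follows that $\log N(bW_i)$ lies within $\log(2m+1)$ of

$$\min_t\Big\{\sum_j\log(1+e^{t+bW_{ij}})-mt\Big\}.$$

Indeed, at the minimizing $t$, the Bernoulli variables with means $\mathrm{expit}(t+bW_{ij})$ have total mean $m$. The difference between the two quantities is the log probability that their sum equals $m$.

By the strong law, convexity in $t$ and the symmetry of $W$, this minimum divided by $2m$ tends to $E\log(1+e^{bW})$. The bound $|\log N(bW_i)|\le2m\log2+|b|\sum_j|W_{ij}|$ gives uniform integrability. So $\Lambda_m(b)$ converges to the population logistic log likelihood at $(0,b)$, which is uniquely maximized at $\beta^*$. For large $m$ we therefore have $\Lambda_m(\beta^*)>\Lambda_m(\beta)$, and concavity gives $\Lambda_m'(\beta)>0$. ∎
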